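\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{^\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cw}{\mathsf{w}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\minimize}{minimize}
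\DeclareMathOperator*{\sbjto}{subject\;to}

\title[Global Correctness of Dictionary Learning at Linear Sparsity]{On Global Correctness of $\ell_1$ Dictionary Learning at Linear Sparsity from Nearly Linearly Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A standard way to learn a dictionary is to minimize the $\ell_1$-norm of the coefficients subject to a bound on the reconstruction error. It is a long-standing question whether the global minimizer of this non-convex problem is the dictionary that generated the data. We give a positive answer for random overcomplete dictionaries with $K=O(n)$ atoms in $\R^n$, when each sample uses a small constant fraction of the atoms and only $O(K\log K)$ samples are available. The order of the sparsity is optimal, and the number of samples is optimal up to the logarithm. The solution is also stable under bounded adversarial noise. The proof rests on the convex duality of linear inverse problems: against each competing dictionary we exhibit a dual variable that shows its cost to be larger.
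\end{abstract}

\maketitle

\section{Introduction}
Finding a sparse representation of a signal $y\in\R^n$ in a known dictionary $A\in\R^{n\times K}$ is one of the best understood linear inverse problems. One minimizes $\|z\|_1$ subject to $\|y-Az\|\le\epsilon$. If $A$ is random and $K$ is proportional to $n$, this convex program recovers representations whose number of non-zero entries is a constant fraction of $n$ \cite{CT05}.

In many applications the dictionary is unknown and has to be inferred from samples $y_1,\dots,y_N$. The same principle then leads to
\begin{equation}\label{eq:DL}
\begin{cases}
\begin{aligned}
&\minimize_{D,\,(z_t)_t} && \sum_{t=1}^N\|z_t\|_1\\
&\sbjto && D\in\cD,\quad \|y_t-Dz_t\|\le\epsilon_t\ \text{ for } t=1,\dots,N,
\end{aligned}
\end{cases}
\end{equation}
where $\cD$ is the set of $n\times K$ matrices whose columns, the \emph{atoms}, have norm at most one. Suppose that the samples are combinations of about $k$ atoms of a reference dictionary $A$. Before asking how to solve \eqref{eq:DL}, one would like to know that its solution is $A$.

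This question was first studied, with $\epsilon_t=0$, by Gribonval and Schnass \cite{GS10}, who gave conditions under which a square $A$ is a \emph{local} minimizer. Wu and Yu \cite{WY18} made these conditions nearly sharp. For overcomplete dictionaries, Geng, Wang and Wright \cite{GWW11} proved local optimality from about $K^3k$ samples when $k$ is at most a small multiple of the inverse coherence of $A$. For $K\ge2n$ this forces $k=O(\sqrt n)$. They asked what happens at larger sparsity, and their experiments, which use $5K\log K$ samples, show a fairly sharp phase transition. Gribonval, Jenatton and Bach \cite{GJB15} obtained local guarantees in the presence of noise for the penalized problem, under a cumulative coherence condition and with about $nK^3$ samples. Wang, Wu and Yu \cite{WWY20} characterized a square reference dictionary as the unique sharp local minimizer. They pointed out that no global identifiability result was available for the $\ell_1$ criterion, and that a locally optimal reference dictionary need not be globally optimal.

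Global guarantees have been obtained by changing the criterion. Hu and Huang \cite{HH23}, for square dictionaries, and Sun and Huang \cite{SH25}, for overcomplete ones, bring the volume of the dictionary into the objective. There are also algorithms that recover the dictionary by other means, in the square case \cite{SWW12,SQW17} and in the overcomplete case \cite{BKS15,MSS16}. Some of them tolerate linear sparsity, given polynomially many samples. These results do not describe the minimizers of \eqref{eq:DL}.

We show that \eqref{eq:DL} itself is globally correct. For a random dictionary with $K=O(n)$, for $k$ a small constant fraction of $n$, and with $O(K\log K)$ noiseless samples, the reference dictionary is the only global minimizer up to the order and signs of its atoms.

We follow Sheriff and Chatterjee \cite{SC19} in viewing \eqref{eq:DL} through convex duality. The dictionary occurs only in the constraints of \eqref{eq:DL}. Using the functionals $\lambda_t$ that separate the convex bodies attached to each inverse problem, they pass to a min-max problem in which the dictionary enters the objective linearly, through $\ip{\lambda_t}{Dh_t}$, and in which $\lambda_t$ need not satisfy $\|D\tp\lambda_t\|_\infty\le1$. They use this to update the dictionary, and do not consider identifiability. We use weak duality, in which a similar term appears, to compare $A$ with all dictionaries at once. For each competitor $D$ we choose dual variables that put extra weight on the atoms of $A$ that $D$ misses. These variables are slightly infeasible. The main difficulty is that a badly conditioned $D$ could exploit this by using very large coefficients. We show that such coefficients have a short description, so they cannot correlate strongly with the dual variables.

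Section \ref{sec:main} describes the model and states the results. Section \ref{sec:proofs} constructs the dual variables and contains the proofs. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. The submatrix of $A$ with columns in $J$ is $A_J$.

\section{Formal problem statement and main results}\label{sec:main}
Let $2\le n\le K$, and let $A\in\R^{n\times K}$ have columns $a_1,\dots,a_K$ of unit norm.

\begin{assumption}\label{as:A}
For some $\kappa\ge1$, the dictionary $A$ satisfies:
\begin{itemize}[leftmargin=*]
\item \emph{Bounded norm}: $\|A\|\le\kappa$.
\item \emph{Restricted isometry}: $\|A_J\tp A_J-\Id\|\le\kappa(|J|/K)^{1/3}$ for every set $J$ of columns.
\item \emph{Stable null space}: for every $D\in\R^{n\times K}$ there is an orthogonal projection $P$ on $\R^K$ with $\rank P\le\kappa\|D-A\|_F^2$ and
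\begin{equation}\label{eq:SNS}
\|h-Ph\|\le\kappa\big(\|Dh\|+K^{-1/2}\|h\|_1\big)\quad\text{for all }h\in\R^K .
\end{equation}
\end{itemize}
\end{assumption}

For $D=A$ the last condition is a familiar null space property from compressed sensing. In general, it says that a perturbation of size $\rho$ can destroy that property in only $O(\rho^2)$ directions.

The coefficient matrix $X=(x_1,\dots,x_N)\in\R^{K\times N}$ has entries $X_{jt}=S_{jt}U_{jt}$, where all the factors are independent. The sign $S_{jt}$ takes each of the values $\pm1$ with probability $\theta/2$, and is zero otherwise. The magnitudes $U_{jt}$ have a common, arbitrary distribution on $(0,1]$ with mean $\bar u$. Thus a sample uses $k\coloneqq\theta K$ atoms on average. We write $\dist(D,A)$ for the minimum of $\|DO-A\|_F$ over signed permutation matrices $O$.

\subsection{Main results and discussion}

\begin{theorem}\label{thm:main}
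Let $A$ satisfy Assumption \ref{as:A}. There are positive constants $\theta_0,c_0,C_0$, depending only on $\kappa$ and $\bar u$, such that if
\[
C_0\frac{\log K}{K}\le\theta\le\theta_0\qquad\text{and}\qquad N\ge C_0\,\theta^{-4}K\log K,
\]
then the following hold with probability at least $1-Ne^{-k/4}$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item For all $D\in\cD$ and all $Z\in\R^{K\times N}$,
\begin{equation}\label{eq:growth}
\|Z\|_1-\|X\|_1\ \ge\ c_0\,\theta N\dist(D,A)^2-C_0\sqrt{kN}\,\|DZ-AX\|_F .
\end{equation}
\item If $y_t=Ax_t$ and $\epsilon_t=0$ for all $t$, the global minimizers of \eqref{eq:DL} are exactly the pairs $(AO,O\tp X)$, where $O$ is a signed permutation matrix.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:noise}
On the event of Theorem \ref{thm:main}, let $y_t$ be any vectors with $\|y_t-Ax_t\|\le\epsilon_t$, and put $\bar\epsilon^2\coloneqq N^{-1}\sum_t\epsilon_t^2$. Then every optimal dictionary $D$ of \eqref{eq:DL} satisfies
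\[
\frac1K\dist(D,A)^2\le\frac{2C_0}{c_0}\,\frac{\bar\epsilon}{\sqrt k}.
\]
\end{corollary}

A typical sample has norm of order $\sqrt k$, so the right hand side is a constant multiple of the relative noise level. The noise may depend on $A$ and $X$.

\subsection{Random dictionaries}

\begin{proposition}\label{prop:random}
For every $r\ge1$ there are $\kappa,c>0$ with the following property. If $n\le K\le rn$ and the atoms of $A$ are independent and uniform on the unit sphere, then Assumption \ref{as:A} holds with probability at least $1-\kappa\exp(-cn^{1/3})$.
\end{proposition}

Fix $r$ and $\theta\le\theta_0$, and let $A$ be such a dictionary, independent of $X$. By Theorem \ref{thm:main}, problem \eqref{eq:DL} identifies $A$ and $X$ exactly from $O(K\log K)$ samples of sparsity about $\theta K$, with probability tending to one.

\begin{remark}
Apart from the logarithm, neither order can be improved. A vector with more than $n$ non-zero entries is never the unique $\ell_1$-minimal representation of a signal. If $N\le K$, the normalized samples can serve as atoms, and this costs strictly less than $\|X\|_1$ as soon as one sample uses two atoms.
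\end{remark}

\begin{remark}
The theorem describes the minimizers of \eqref{eq:DL} and does not give an efficient algorithm for finding them. The proof yields a very small $\theta_0$, and the factor $\theta^{-4}$ has not been optimized. As in \cite{GJB15} the coefficients are bounded, whereas \cite{GWW11} takes them Gaussian.
\end{remark}

\section{Theory, discussion and proofs}\label{sec:proofs}
Put $\mu\coloneqq\theta N$ and $\ell\coloneqq\log(1/\theta)$. Let $s_t$ be the columns of $S$, let $I_t$ be the support of $s_t$, and let $\Omega$ be the support of $S$. The constants $c,C,C_1,\dots$ are positive and depend only on $\kappa$ and $\bar u$. We take $\theta_0$ small and $C_0$ large in terms of them, which also makes $K$ large.

We may assume $N\le2\lceil C_0\theta^{-4}K\log K\rceil$. Indeed, a larger sample can be split into groups of admissible size, and the inequalities \eqref{eq:growth} for the groups add up by the Cauchy--Schwarz inequality.

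A random vector $\zeta$ is called \emph{subgaussian} if $\EE e^{\ip u\zeta}\le e^{C\|u\|^2}$ for all $u$. We use two standard facts \cite{BLM13,Ver18}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $(\zeta_t,\zeta_t')$ are $N'\ge C\theta^{-4}K$ i.i.d.\ pairs of subgaussian vectors of dimension at most $K$, then $\sum_t\zeta_t\zeta_t'^\top$ is within $\theta^2N'$ of its mean in operator norm, with probability at least $1-e^{-K}$. This follows from Bernstein's inequality on a net.
\item If $g$ is uniform on a cube $[-2,2]^I$ and $f$ is real, odd and Lipschitz, then $\EE f(g)^2\le C\,\EE\|\nabla f(g)\|^2$ and $\EE e^{f(g)}\le e^{C\,\mathrm{Lip}(f)^2}$. These are the Gaussian Poincar\'e and concentration inequalities, transported by a Lipschitz map.
\end{enumerate}

\begin{lemma}\label{lem:X}
With probability at least $1-Ne^{-k/3}-CKe^{-K}$ the following hold.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
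\item $|I_t|\le2k$ for all $t$. Moreover $\|X\|^2,\|S\|^2\le2\mu$, $XX\tp\succeq c\mu\,\Id$, and $\|SX\tp-\bar u\mu\,\Id\|\le\theta\mu$.
\item For all $j$ and all $w\in\R^K$ whose $j$-th entry vanishes, $\sum_{t:\,j\in I_t}\ip w{s_t}^2\le2\theta\mu\|w\|^2$. The same holds with $x_t$ in place of $s_t$.
\item If $\|w\|_\infty\le1$ and $\|w\|\le12\kappa$, then $\sum_t(|\ip w{s_t}|-1)_+^2\le C\theta\mu\|w\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assertion (i) follows from the Chernoff bound and (F1). For (ii), delete the $j$-th entry of $s_t$ or $x_t$ and multiply by $\mathbf 1\{j\in I_t\}$. The result has second moment matrix at most $\theta^2\Id$, and (F1) applies.

In (iii) we may assume $\|w\|\ge1$, since rescaling a shorter $w$ to unit length can only increase the ratio of the two sides. Let $s$ be a column of $S$. Write $\ip ws^2=\sum_iv_i+q$, where $v_i=w_i^2s_i^2\in[0,1]$, and note that $\EE q^2\le2\theta^2\|w\|^4$. Since $(\sum_iv_i-1)_+^2\le\sum_{i\ne i'}v_iv_{i'}$,
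\[
\EE(|\ip ws|-1)_+^2\le\EE(\ip ws^2-1)_+^2\le6\theta^2\|w\|^4 .
\]
The summands in (iii) are subexponential. By Bernstein's inequality, their sum is at most $C\theta^2N$ except with probability $e^{-c\theta^4N}$. Take a union bound over a $\theta$-net of the admissible $w$, which has at most $(C/\theta)^K$ points. The square root of the sum is $\|S\|$-Lipschitz in $w$, so the bound extends to all $w$.
\end{proof}

\subsection{The dual variable of the reference dictionary}
We first construct a matrix $\Lambda$ that satisfies the local optimality conditions of \cite{GWW11}. As in that work, we correct its errors on fresh batches of samples, following the golfing scheme of Gross \cite{Gro11}. At linear sparsity the corrections have to be non-linear, and for later use they must remain subgaussian. Let
\[
\cM\coloneqq\{M\in\R^{n\times K}:\ip{a_j}{Me_j}=0\text{ for all }j\},
\]
and let $\Pi_J$ be the orthogonal projection onto the range of $A_J$.

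\begin{lemma}\label{lem:one}
Let $x$ be a column of $X$, with sign vector $s$ and support $I$. There are functions $\nu(s)$, and $\nu_M(s)$ for each $M\in\cM$ with $\|M\|=1$, that are subgaussian, have norm at most $C\sqrt k$, and satisfy the following.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item If $|I|\le2k$, then $\ip{a_j}{As+\nu}$ equals $s_j$ for $j\in I$ and has modulus at most $1/8$ for $j\notin I$. Moreover $\|\EE\nu\nu\tp\|\le C\theta^{5/3}$ and $\|\EE\nu x\tp\|\le C\theta^{4/3}$.
\item $A_I\tp\nu_M=0$ and $\|A\tp\nu_M\|_\infty\le\ell$. Moreover $\|\EE\nu_M\nu_M\tp\|\le C\theta$ and $\|\EE\nu_Mx\tp-\theta\bar uM\|\le C\theta^{3/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set both functions to zero when $|I|>2k$. This affects the last estimate in (ii) by at most $Ke^{-k/3}\le\theta^2$, and we restrict all expectations below to $|I|\le2k$. Obtain $g$ from $s$ by multiplying its entries by independent variables uniform on $[0,2]$. Given $I$, the vector $g$ is uniform on $[-2,2]^I$, and $\EE[g\,|\,s]=s$. Throughout, $u$ and $v$ are unit vectors.

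(i) Apply \eqref{eq:SNS} with $D=A$, so that $P=0$. Since $\|h_I\|_1\le\sqrt{2k}\|h\|$, we obtain
\[
\ip gh\le2\kappa\|g\|\big(\|Ah\|+K^{-1/2}\|h_{I^c}\|_1\big)\quad\text{for all }h .
\]
By the Hahn--Banach theorem, $g=A\tp\lambda+w$, where $\|\lambda\|\le C\sqrt k$, $w$ is supported on $I^c$, and $\|w\|_\infty\le C\sqrt\theta\le1/8$. Hence
\[
f(g)\coloneqq\arg\min\{\|\lambda\|:A_I\tp\lambda=g_I,\ \|A_{I^c}\tp\lambda\|_\infty\le1/8\}
\]
is well defined and has norm at most $C\sqrt k$. As the solution of a strictly convex parametric quadratic program, $f$ is continuous and piecewise affine. It is also odd.

The set $J\supset I$ of active constraints has at most $2k+64\kappa^2\|f\|^2\le Ck$ elements. Almost everywhere, the Jacobian of $f$ consists of the columns of $A_J(A_J\tp A_J)^{-1}$ indexed by $I$. By restricted isometry, $\varphi(g)\coloneqq f(g)-Ag$ therefore satisfies
\[
\|\nabla\ip u\varphi\|\le C\theta^{1/3}\|A_J\tp u\| .
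\]
For $j\notin I$ we also have $\|A_I\tp a_j\|\le C\theta^{1/3}$, so $\ip{a_j}f$ is $C\theta^{1/3}$-Lipschitz. By (F2), $\PP(j\in J\,|\,I)\le2\exp(-c\theta^{-2/3})\le\theta$. Thus every index lies in $J$ with probability at most $2\theta$, and $\EE\|A_J\tp u\|^2\le2\theta\kappa^2$. By (F2) again, $\EE\ip u\varphi^2\le C\theta^{5/3}$.

Put $\nu\coloneqq\EE[\varphi(g)\,|\,s]$. The constraints survive averaging, and so do the variance and subgaussian bounds, by Jensen's inequality. The bound on $\EE\nu x\tp$ follows from the Cauchy--Schwarz inequality and $\EE\ip vx^2\le\theta$.

(ii) Let $f_M(g)$ be the Euclidean projection of $Mg$ onto the set $\{\lambda:A_I\tp\lambda=0,\ \|A\tp\lambda\|_\infty\le\ell\}$, and put $\nu_M\coloneqq\EE[f_M(g)\,|\,s]$. The map $f_M$ is odd, piecewise affine and $1$-Lipschitz. Its active set $J\supset I$ again has at most $Ck$ elements, and $\PP(j\in J\,|\,I)\le2e^{-c\ell^2}\le\theta^2$ for $j\notin I$. Write
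\[
f_M(g)=Mg-\Pi_IMg-\varphi_M(g).
\]

The Jacobian of $\varphi_M$ is $(\Pi_J-\Pi_I)M_I$ almost everywhere. Here $\Pi_J-\Pi_I$ projects onto the range of $(\Id-\Pi_I)A_{J\setminus I}$, whose singular values are at least $1/2$. Consequently
\[
\EE\ip u{\varphi_M}^2\le C\,\EE\|A_{J\setminus I}\tp(\Id-\Pi_I)u\|^2\le C\theta^2,
\qquad\text{so}\qquad\|\EE\varphi_Mx\tp\|\le C\theta^{3/2}.
\]

For the middle term, note that $\|\Pi_Iy\|^2\le2\|A_I\tp y\|^2$ for all $y$, so $\EE\|\Pi_Iu\|^2\le C\theta$. Let $v_I$ be $v$ with the entries outside $I$ set to zero. Since $A\tp M$ has zero diagonal,
\[
\EE\|A_I\tp Mv_I\|^2\le\theta\Big(\theta^2\|A\tp Mv\|^2+\theta\sum_iv_i^2\|A\tp Me_i\|^2\Big)\le C\theta^2 .
\]
Hence $|\EE\ip u{\Pi_IMg}\ip vx|=\bar u\,|\EE\ip{\Pi_Iu}{\Pi_IMv_I}|\le C\theta^{3/2}$.

The first term contributes $\theta\bar uM$ to $\EE\nu_Mx\tp$. Each of the three terms has second moment at most $C\theta$ in direction $u$. This proves (ii).
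\end{proof}

\begin{proposition}\label{prop:cert}
There is a matrix $\Lambda\in\R^{n\times N}$, determined by $X$, such that for every fixed $W$ and every $v>0$,
\begin{equation}\label{eq:SG}
\PP\big(|\ip\Lambda W|>v\|W\|_F\big)\le2e^{-cv^2},
\end{equation}
and such that on the event of Lemma \ref{lem:X}, except with probability $CKe^{-K}$:
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item $A\tp\Lambda$ equals $S$ on $\Omega$, and its other entries have modulus at most $1/4$;
\item $\Lambda X\tp=A\diag(\mu_1,\dots,\mu_K)$, where $\mu_j\coloneqq\sum_t|X_{jt}|$;
\item $\|\Lambda-AS\|\le C\theta^{1/3}\sqrt\mu$, and the columns of $\Lambda$ have norm at most $C\sqrt k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Extend $\nu_M$ to all $M\in\cM$ by positive homogeneity. Let $\mathcal P$ be the orthogonal projection onto $\cM$. It satisfies $\mathcal PA=0$ and $\|\mathcal PM\|\le(1+\kappa)\|M\|$.

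Start from the columns $As_t+\nu(s_t)$, and split the samples into two halves. Let $R_0\coloneqq\mathcal P\sum_t(As_t+\nu(s_t))x_t\tp$, with the sum over the first half. By (F1) and Lemma \ref{lem:one}(i), $\|R_0\|\le C\theta^{4/3}N$.

In the second half choose disjoint batches of sizes $N_l=\lceil C\theta^{-4}K+2^{-l}N/8\rceil$, for $1\le l\le\lceil\log_2N\rceil$. They fit because $C_0$ is large. Define successively
\[
M_l\coloneqq-\frac{R_{l-1}}{\theta\bar uN_l},\qquad R_l\coloneqq R_{l-1}+\sum_{t\in\text{batch }l}\nu_{M_l}(s_t)x_t\tp ,
\]
except that $M_l$ is replaced by $0$ if its norm exceeds $C_1\theta^{1/3}2^{-l}$. Add $\nu_{M_l}(s_t)$ to column $t$ for each $t$ in batch $l$. We have $R_l\in\cM$, because $A_{I_t}\tp\nu_{M_l}(s_t)=0$.

The matrix $M_l$ is independent of batch $l$. If it was not replaced, (F1) and Lemma \ref{lem:one}(ii) give
\[
\|R_l\|\le C\theta^{3/2}N_l\|M_l\|\le\tfrac14\|R_{l-1}\| .
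\]
For large $C_1$, induction shows that no replacement occurs, and the last $R_l$ has Frobenius norm at most $1$. Repeat the construction with the halves interchanged, using the original columns of the second half to define the new $R_0$.

Each column receives at most one correction. It changes the inner products with the atoms by at most $C_1\ell\theta^{1/3}\le1/16$, and not at all on the support. By (F1), the matrix of corrections has norm at most $C\sum_l\theta^{1/3}2^{-l}\sqrt{\theta N_l}\le C\theta^{1/3}\sqrt\mu$. The matrix with columns $\nu(s_t)$ obeys the same bound.

There remains an error $R\in\cM$ with $\|R\|_F\le2$. The operator $\mathcal LM\coloneqq\sum_t(\Id-\Pi_{I_t})Mx_tx_t\tp$ maps $\cM$ into itself. By Lemma \ref{lem:X}(i) and (ii),
\[
\ip M{\mathcal LM}\ge\|MX\|_F^2-2\sum_j\sum_{t:\,j\in I_t}\ip{M\tp a_j}{x_t}^2\ge c\mu\|M\|_F^2 .
\]
Solve $\mathcal LM=-R$, and add $(\Id-\Pi_{I_t})Mx_t$ to column $t$ for every $t$. This last correction has squared Frobenius norm $\ip M{\mathcal LM}\le C/\mu\le1/256$. We omit it if any of the events above fails.

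The resulting $\Lambda$ satisfies (i) and (iii). It also satisfies $\mathcal P(\Lambda X\tp)=0$, which together with (i) gives (ii). Finally, $\ip\Lambda W$ consists of a sum of independent subgaussian terms, two martingales with subgaussian increments, and a term bounded by $\|W\|_F$. This gives \eqref{eq:SG}.
\end{proof}

\subsection{Short descriptions of large coefficients}
We next define a countable family of matrices that does not depend on $X$. The large coefficients used by any competitor will be close to one of them.

For each $d\le K$, fix a $K^{-1/2}$-net, in operator norm, of the rank $d$ orthogonal projections on $\R^K$. By the volume bound for $K\times d$ matrices, it can be chosen with at most $e^{CKd\log K}$ elements. After replacing $\kappa$ by $\kappa+1$ in \eqref{eq:SNS}, we may take $P$ there from these nets. A \emph{level} is a power of two $L$ with $4\le L\le\theta^{-1/3}$.

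\begin{definition}
A \emph{codeword} is a triple $\cw=(P,L,Q)$. Here $P$ is a projection from the nets, $L$ is a level, and $Q$ is an integer $K\times N$ matrix whose $j$-th row vanishes whenever $p_j\coloneqq\|Pe_j\|$ does. We put
\[
\widehat G\coloneqq\sum_{Q_{jt}\ne0}\frac{LQ_{jt}}{p_j}Pe_je_t\tp,\qquad
|\cw|\coloneqq5\theta\mu\rank P+\sum_{Q_{jt}\ne0}2\log\frac{|Q_{jt}|}{\theta p_j}.
\]
The matrix $G'$ is obtained from $\widehat G$ by setting to zero the entries of modulus at most $L/2$.
\end{definition}

Since $\sum_jp_j^2=\rank P$, summing over $Q$ gives
\[
\sum_Qe^{-|\cw|}\le e^{-5\theta\mu\rank P}\prod_{j,t}(1+4\theta^2p_j^2)\le e^{-\theta\mu\rank P}.
\]
As $\theta\mu\ge C_0K\log K$, it follows that
\begin{equation}\label{eq:kraft}
\sum_{\cw:\,P\ne0}e^{-|\cw|}\le e^{-K}.
\end{equation}

The next lemma is a weighted form of Maurey's sampling argument \cite{Pis81}. Because of the weights $p_j$, the cost of describing an entry does not involve $\log K$.

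\begin{lemma}\label{lem:code}
Let $P$ belong to the nets and let $L$ be a level. Let $G\in\R^{K\times N}$ have support $T$, with $|G_{jt}|>L$ on $T$. Then some codeword $\cw=(P,L,Q)$ satisfies
\[
\|PG-\widehat G\|_F^2\le L^2|T|,\qquad|\cw|\le5\theta\mu\rank P+C\ell\sum_T\sqrt{|G_{jt}|/L}.
\]
\end{lemma}
\begin{proof}
Round each $y_{jt}\coloneqq p_jG_{jt}/L$ to a neighbouring integer $Q_{jt}$, independently and without bias. Then $\EE\|PG-\widehat G\|_F^2\le L^2|T|/4$.

Consider an entry with $y=y_{jt}\ne0$, and let $a\coloneqq|G_{jt}|/L>1$. If $|y|\ge1$, then $|Q_{jt}|/p_j\le2a$, so the entry adds at most $2\ell+2\log(2a)$ to $|\cw|$. If $|y|<1$, its expected contribution is $2|y|\big(\ell+\log(a/|y|)\big)$, which obeys the same bound. This bound is at most $C\ell\sqrt a$. By Markov's inequality, both assertions hold together with positive probability.
\end{proof}

Let $\psi(y)\coloneqq\min(y^2,1)$. This function is $2$-Lipschitz and satisfies $\psi(y+y')\le2\psi(y)+2\psi(y')$. For a matrix $W$, we write $\sum_\Omega\psi(W)$ for the sum of $\psi(W_{jt})$ over $\Omega$, and $\sum\psi(W)$ for the sum over all entries. Other entrywise sums are written in the same way.

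\begin{lemma}\label{lem:uniform}
With probability at least $1-Ce^{-K}$, every codeword with $P\ne0$ satisfies the following.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item $|\ip\Lambda{A(\Id-P)G'}|\le C\sqrt{|\cw|}\,\|(\Id-P)G'\|_F$.
\item If $Y\in\{\Lambda,S\}$ and the rows of $W$ lie in the row space of $G'$, then
\[
|\ip YW|\le C\big(\sqrt K\|W\|_*+\sqrt{|\cw|}\,\|W\|_F\big).
\]
\item For every $W\in\R^{K\times N}$,
\[
\textstyle\sum_\Omega\psi(\widehat G+W)\le C\big(\theta\sum\psi(\widehat G+W)+\sqrt\mu\,\|W\|_*+|\cw|\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:kraft}, it suffices to bound the failure probability for one codeword by $Ce^{-|\cw|}$. Note that $|\cw|\ge K$. Assertion (i) follows from \eqref{eq:SG}.

(ii) The matrix $S$ also satisfies \eqref{eq:SG}. Put $q\coloneqq\lceil|\cw|/K\rceil$. The row space of $G'$ has dimension at most $K$. Hence the admissible $W$ of rank at most $q$ and unit Frobenius norm have a $1/4$-net of size $e^{CKq}$ \cite[Lemma 3.1]{CP11}. With the required probability, $|\ip YW|\le C\sqrt{Kq}$ on this net. A difference of two such matrices is a sum of two admissible matrices of rank at most $q$, each of no larger Frobenius norm than the difference. So the bound extends to all of them at the cost of a factor $2$.

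For general $W$, group the singular value decomposition into consecutive blocks $W_i$ of rank $q$. Then $\sum_i\|W_i\|_F\le\|W\|_F+\|W\|_*/\sqrt q$, which gives (ii).

(iii) For each integer $i\ge1$, let $\Upsilon_i$ be the supremum of $\sum_\Omega\psi(\widehat G+W)$ over the deterministic set
\[
\textstyle\big\{W:\theta\sum\psi(\widehat G+W)+\sqrt\mu\,\|W\|_*\le i\big\}.
\]
We bound its mean as in the analysis of trace-norm matrix completion \cite{SS05}. Symmetrization and the contraction principle \cite{LT91} give
\[
\EE\Upsilon_i\le i+4\,\EE\sup_W\ip SW\le i+4i\,\EE\|S\|/\sqrt\mu\le Ci,
\]
where $\EE\|S\|\le C\sqrt\mu$ by (F1) and the trivial bound $\|S\|\le\sqrt{KN}$. A supremum of sums of independent $[0,1]$-valued terms is self-bounding, so $\log\EE e^{\Upsilon_i}\le(e-1)\EE\Upsilon_i$ \cite[Theorem 6.12]{BLM13}. Therefore
\[
\PP\big(\Upsilon_i>2\EE\Upsilon_i+i+|\cw|\big)\le e^{-i-|\cw|}.
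\]
Sum over $i$, and for a given $W$ use the least admissible $i$.
\end{proof}

From here until the end of the proof of Theorem \ref{thm:main}, we work on the events of Lemma \ref{lem:X}, Proposition \ref{prop:cert} and Lemma \ref{lem:uniform}. Their intersection has probability at least $1-Ne^{-k/4}$, and the rest of the argument is deterministic.

\subsection{The dual variable of a competing dictionary}
Fix $D\in\cD$. Let $B\ge1$ be a constant, to be chosen in terms of $\kappa$ and $\bar u$. Let $\Pi$ project onto the span of the left singular vectors of $D$ with singular value above $B$, and put $\bar D\coloneqq(\Id-\Pi)D$. Then $\|\bar D\|\le B$, and the columns $\bar d_j$ have norm at most one.

Let $c_i\coloneqq\max_j|\ip{\bar d_j}{a_i}|$ and $\tau\coloneqq1/200$. Call the index $i$ \emph{found} if $c_i\ge1-\tau$, and \emph{lost} otherwise. A found atom is within $1/10$ of some $\pm\bar d_j$. Since $|\ip{a_i}{a_{i'}}|\le1/2$ for $i\ne i'$, different found atoms use different $j$. After a signed permutation of the columns of $D$, we may thus assume $\ip{\bar d_i}{a_i}=c_i$ for all found $i$. Define
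\[
\Delta\coloneqq\bar D-A,\qquad\rho^2\coloneqq2\sum_i\big(1-\ip{\bar d_i}{a_i}\big),\qquad\gamma_i\coloneqq\frac1{\max(c_i,1-\tau)},
\]
and $\Gamma\coloneqq\diag(\gamma_i)$. Since $\rho^2=\|\Delta\|_F^2+\sum_j(1-\|\bar d_j\|^2)$, we have
\begin{equation}\label{eq:rho}
\|\Delta\|_F^2+\|\Pi D\|_F^2\le\rho^2,\qquad\rank\Pi\le\rho^2/B^2,\qquad\dist(D,A)\le2\rho .
\end{equation}
There are at most $100\rho^2$ lost indices. Considering found and lost indices separately, we also get
\begin{equation}\label{eq:gamma}
1\le\gamma_i\le1.01,\qquad\|\Gamma-\Id\|_F\le\rho,\qquad\sum_i(\gamma_i-1)\ge\tau\rho^2/4 .
\end{equation}

The dual variable that we use against $D$ is
\[
\Lambda_D\coloneqq\Lambda+A(\Gamma-\Id)S .
\]
Let $X^\circ$ be $X$ with its lost rows set to zero. The next lemma says that $\bar D\tp\Lambda_D$ is close to a subgradient of $\|\cdot\|_1$ at $X^\circ$.

\begin{lemma}\label{lem:V}
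We can write $\bar D\tp\Lambda_D=\Sigma+V$ with $\|V\|_F^2\le C\theta^{2/3}\mu\rho^2$, where all entries of $\Sigma$ lie in $[-1,1]$ and $\Sigma=S$ on the support of $X^\circ$. At most $C\mu\rho^2$ entries of $\Sigma$ outside $\Omega$ have modulus above $1/2$.
\end{lemma}
\begin{proof}
Put $\Lambda'\coloneqq\Lambda-AS$, and let $\Delta_j$ be the columns of $\Delta$. For a found $j$,
\[
\bar d_j\tp\Lambda_D=a_j\tp\Lambda+w_j\tp S+\Delta_j\tp\Lambda',\qquad w_j\coloneqq(\Gamma-\Id)A\tp\bar d_j+A\tp\Delta_j .
\]
The $j$-th entry of $w_j$ is $\gamma_jc_j-1=0$. Moreover $\|w_j\|_\infty\le1/4$, $\|w_j\|\le3\kappa$, and $\sum_j\|w_j\|^2\le C\rho^2$. On $\Omega$, let row $j$ of $\Sigma$ equal $a_j\tp\Lambda$. Outside $\Omega$, let it equal $a_j\tp\Lambda$ plus the truncation of $w_j\tp S$ to $[-1/4,1/4]$. Apply Lemma \ref{lem:X}(ii) to $w_j$, Lemma \ref{lem:X}(iii) to $4w_j$, and Proposition \ref{prop:cert}(iii). They show that row $j$ of $V$ has squared norm at most $C\theta\mu\|w_j\|^2+C\theta^{2/3}\mu\|\Delta_j\|^2$.

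For a lost $j$, we have $\bar d_j\tp\Lambda_D=w_j\tp S+\bar d_j\tp\Lambda'$ with $w_j\coloneqq\Gamma A\tp\bar d_j$. The choice of $\Gamma$ ensures $\|w_j\|_\infty\le1$. Let row $j$ of $\Sigma$ be the truncation of $w_j\tp S$ to $[-1,1]$. By the same estimates, row $j$ of $V$ has squared norm at most $C\theta^{2/3}\mu$. At most $4\|w_j\tp S\|^2\le C\mu$ entries in this row of $\Sigma$ exceed $1/2$ in modulus. Summing over the rows proves the lemma.
\end{proof}

The effect of the infeasibility of $\Lambda_D$ is measured by
\[
\cR(H)\coloneqq\|X^\circ+H\|_1-\|X^\circ\|_1-\ip{\Lambda_D}{\bar DH},
\]
which would be non-negative if $V$ were zero.

\begin{proposition}\label{prop:R}
Fix a constant $C_2$. If all columns of $H\in\R^{K\times N}$ have $\ell_1$-norm at most $C_2k$, then
\[
\cR(H)\ge-C\ell^6e^{-c\sqrt\ell}\,b,\qquad\text{where }b\coloneqq\mu\rho^2+\|\bar DH\|_F^2 .
\]
\end{proposition}
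\begin{proof}
We may assume $\cR(H)\le0$. Let $P$ be the projection from the nets that \eqref{eq:SNS} provides for $\bar D$, so that $\rank P\le\kappa\rho^2$. If $P=0$, then $\widehat G=G'=0$ below, and each use of Lemma \ref{lem:uniform} concerns only zero matrices and holds trivially.

Put $\cB_{jt}\coloneqq|X^\circ_{jt}+H_{jt}|-|X^\circ_{jt}|-\Sigma_{jt}H_{jt}$, which lies in $[0,2|H_{jt}|]$, and let $\cB\coloneqq\sum\cB_{jt}$. By Lemma \ref{lem:V},
\begin{equation}\label{eq:off}
\cR(H)=\cB-\ip VH,\qquad\textstyle\sum_{\Omega^c}\min(|H|,1)\le2\cB+Cb .
\end{equation}
We measure the overall size of $H$ by $\Psi\coloneqq b+\sum\min(H^2,|H|)$. For $L\ge4$ we also define
\begin{gather*}
m(L)\coloneqq\sum_{|H|>L}|H|,\qquad\beta(L)^2\coloneqq b+\sum\min(H^2,L^2)+\theta m(L),\\
\omega(L)\coloneqq\frac bL+\sum_{|H|\le L}\frac{H^2}L+\sum_{|H|>L}\sqrt{L|H|}.
\end{gather*}
Roughly, $\omega(L)$ is the $\ell_1$-mass of the entries of size near $L$. We have $m(L)\le\Psi$, $\omega(L)\le\Psi$, and $\beta(L)^2/L\le\omega(L)+\theta m(L)$.

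\medskip\noindent\textsf{Step 1: An inequality at each level.}
Fix a level $L$ and omit it from the notation. We claim that
\begin{equation}\label{eq:cut}
\cR(H)\ge\tfrac18\cB+\tfrac14m-C\beta\sqrt{\ell\omega/L}-C\beta^2/L .
\end{equation}
Let $G$ be the restriction of $H$ to the set $T$ of entries of modulus above $L$. On $T$ we have $|X^\circ+H|-|X^\circ|\ge|H|/2$. The terms $\cB_{jt}$ outside $T$ sum to at least $\cB/8-m/4$, and $\|H-G\|_F\le\beta$. Hence
\[
\cR(H)\ge\tfrac18\cB+\tfrac14m-\beta\|V\|_F-\ip{\Lambda_D}{\bar DG}.
\]
Since $L\le\theta^{-1/3}$, we have $\theta^{2/3}b\le\omega/L$, so $\|V\|_F^2\le C\omega/L$. It remains to bound the last term.

We have $\|\bar DG\|_F\le\|\bar DH\|_F+B\|H-G\|_F\le C\beta$. The squared $\ell_1$-norms of the columns of $G$ sum to at most $C_2km$, so \eqref{eq:SNS} gives $\|G-PG\|_F\le C\beta$. The codeword of Lemma \ref{lem:code} therefore satisfies
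\begin{equation}\label{eq:len}
\|G-\widehat G\|_F\le C\beta,\qquad|\cw|\le C\theta b+C\ell\omega/L\le C\ell\omega/L .
\end{equation}
Each entry of $G$ is either zero or larger than $L$ in modulus, so $|G-G'|\le2|G-\widehat G|$ entrywise. Moreover, $G-G'$ has at most $|T|+4\|G-\widehat G\|_F^2/L^2\le C\beta^2/L^2$ non-zero entries. Thus
\[
|\ip{\Lambda_D}{\bar D(G-G')}|=|\ip{\Sigma+V}{G-G'}|\le C\beta^2/L+C\beta\|V\|_F .
\]
Next,
\[
\ip{\Lambda_D}{\bar DG'}=\ip\Lambda{A(\Id-P)G'}+\ip\Lambda{W_1}+\ip S{W_2},
\]
where $W_1\coloneqq\bar DPG'+\Delta(\Id-P)G'$ and $W_2\coloneqq(\Gamma-\Id)A\tp\bar DG'$. The matrices $(\Id-P)G'$, $\bar DG'$ and $\bar DPG'$ all have Frobenius norm at most $C\beta$. Since $\rank P\le\kappa\rho^2$, \eqref{eq:rho} and \eqref{eq:gamma} give $\|W_i\|_F\le C\beta$ and $\|W_i\|_*\le C\rho\beta$ for $i=1,2$. By Lemma \ref{lem:uniform}(i) and (ii),
\[
|\ip{\Lambda_D}{\bar DG'}|\le C\beta\big(\sqrt K\rho+\sqrt{|\cw|}\big)\le C\beta\sqrt{\ell\omega/L},
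\]
where we used $K\rho^2\le\theta b$. This proves \eqref{eq:cut}.

\medskip\noindent\textsf{Step 2: Decay across levels.}
The two error terms in \eqref{eq:cut} add up to at most $C\sqrt\ell\,(\omega+\theta m)$. For small $\theta$, every level therefore satisfies
\begin{equation}\label{eq:cut2}
0\ge\cR(H)\ge\tfrac18\cB+\tfrac18m(L)-C\sqrt\ell\,\omega(L).
\end{equation}
Let $\Theta(L)\coloneqq\sum_{i\ge0}\omega(2^iL)$. Summing geometric series entry by entry gives $\Theta(L)\le2\omega(L)+6m(L)$. So $\Theta(4)\le8\Psi$, and by \eqref{eq:cut2}, $\Theta(L)\le C\sqrt\ell\,\omega(L)$ at every level. Consequently
\[
\Theta(2L)=\Theta(L)-\omega(L)\le(1-c/\sqrt\ell)\,\Theta(L).
\]
There are at least $c\ell$ levels, so the largest one satisfies $\omega(L)\le Ce^{-c\sqrt\ell}\Psi$. Substituting this into \eqref{eq:cut2}, we obtain
\begin{equation}\label{eq:decay}
\cB+|\cR(H)|\le C\sqrt\ell\,e^{-c\sqrt\ell}\,\Psi .
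\end{equation}

\medskip\noindent\textsf{Step 3: A bound on $\Psi$.}
Let $F\coloneqq\sum\psi(H)$. At the level $L=4$ we have $b+F\le\beta^2\le16(b+F)+\theta\Psi\le C\Psi$. Then \eqref{eq:cut} gives $m(4)\le C\beta\sqrt{\ell\Psi}$. Since $\Psi\le b+4F+m(4)$, it follows that $\Psi\le C\ell\beta^2$, and hence
\begin{equation}\label{eq:PsiF}
\Psi\le C\ell\,(b+F).
\end{equation}

To bound $F$, split the $\ell_1$-norm of column $t$ of $H$ into $\sum_{j\in I_t}\min(|H_{jt}|,1)$ and a remainder. The square of the first part is at most $2k\sum_j\psi(H_{jt})$. Each remainder is at most $C_2k$, and by \eqref{eq:off} and \eqref{eq:decay} the remainders sum to at most $C\Psi$. So the squared $\ell_1$-norms of the columns sum to at most $Ck\Psi$, and \eqref{eq:SNS} yields
\begin{equation}\label{eq:res}
\|H-PH\|_F^2\le C(b+\theta\Psi).
\end{equation}
In particular, $\sum\psi(PH)\le C\Psi$.

Now take the level $L\in[\ell^3,2\ell^3)$, with its matrix $G$ and its codeword from Step 1. The matrix
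\[
W\coloneqq PH-\widehat G=P(H-G)+(PG-\widehat G)
\]
has rank at most $\kappa\rho^2$, and $\|W\|_F^2\le4L\omega(L)\le4L\Psi$. Hence $\sqrt\mu\,\|W\|_*\le C\sqrt{\ell^3b\Psi}$. By \eqref{eq:len}, $|\cw|\le C\Psi/\ell^2$. Lemma \ref{lem:uniform}(iii) bounds $\sum_\Omega\psi(PH)$, and together with \eqref{eq:off} and \eqref{eq:res} it gives
\[
F\le C\big(b+\cB+\theta\Psi+\sqrt{\ell^3b\Psi}+\Psi/\ell^2\big).
\]
Insert this into \eqref{eq:PsiF}, and use \eqref{eq:decay} for $\cB$. For small $\theta$, the terms on the right that are linear in $\Psi$ total at most $\Psi/2$. Thus $\Psi\le C\ell b+C\sqrt{\ell^5b\Psi}$, so $\Psi\le C\ell^5b$. The proposition now follows from \eqref{eq:decay}.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Arrange the columns of $D$ as above, and apply the same signed permutation to the rows of $Z$. Let $\Xi\coloneqq DZ-AX$, with columns $\xi_t$. We may assume $\|\Xi\|_F\le\sqrt{kN}$, since otherwise \eqref{eq:growth} follows from $\|X\|_1\le2kN$ and $\dist(D,A)^2\le4K$.

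Let $H\coloneqq Z-X^\circ$. Let $\Delta^\circ$ have columns $a_i-\bar d_i$ for found $i$, and $a_i$ for lost $i$. Then $\|\Delta^\circ\|_F\le C\rho$ and $\|\Delta^\circ\|\le C$, and we have the identities
\begin{align}
\bar DH&=\Delta^\circ X-\Pi AX+(\Id-\Pi)\Xi,\label{eq:DH}\\
\|Z\|_1-\|X\|_1&=\cR(H)+\ip{\Lambda_D}{\bar DH}-\sum_{i\text{ lost}}\mu_i .\label{eq:id}
\end{align}

We first evaluate the inner product, term by term in \eqref{eq:DH}. The diagonal entries of $SX\tp$ are the $\mu_i$. By Lemma \ref{lem:X}(i), they are at least $\bar u\mu/2$, and the off-diagonal part $R$ of $SX\tp$ has norm at most $2\theta\mu$. Proposition \ref{prop:cert}(ii) gives
\[
\Lambda_DX\tp=A\Gamma\diag(\mu_i)+A(\Gamma-\Id)R .
\]
For found $i$ we have $\gamma_i(1-c_i)=\gamma_i-1$. Hence, by \eqref{eq:gamma},
\[
\ip{\Lambda_D}{\Delta^\circ X}-\sum_{i\text{ lost}}\mu_i\ \ge\ \sum_i\mu_i(\gamma_i-1)-C\theta\mu\rho^2\ \ge\ \Big(\frac{\bar u\tau}8-C\theta\Big)\mu\rho^2 .
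\]
For the second term, \eqref{eq:rho} gives
\[
|\ip{\Lambda_D}{\Pi AX}|\le\rank\Pi\cdot\|\Lambda_D\|\,\|AX\|\le C_3\mu\rho^2/B^2,
\]
where $C_3$ does not depend on $B$. We fix $B$ so that $C_3/B^2\le\bar u\tau/32$. The columns of $\Lambda_D$ have norm at most $C\sqrt k$, so the third term contributes at most $C\sqrt{kN}\|\Xi\|_F$ in modulus.

It remains to bound $\cR(H)$, which is a sum over the columns $h_t$ of $H$. By \eqref{eq:DH}, $\|\bar Dh_t\|\le C\sqrt k+\|\xi_t\|$. So column $t$ contributes at least $\|h_t\|_1-C_2k-C\sqrt k\|\xi_t\|$, for a suitable constant $C_2$. The columns with $\|h_t\|_1>C_2k$ therefore contribute at least $-C\sqrt{kN}\|\Xi\|_F$ in total. Replace these columns by zero and apply Proposition \ref{prop:R} to the resulting matrix. By \eqref{eq:DH}, its parameter $b$ is at most $C(\mu\rho^2+\|\Xi\|_F^2)$.

Since $\ell^6e^{-c\sqrt\ell}\to0$ as $\theta\to0$, for small $\theta_0$ the identity \eqref{eq:id} gives
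\[
\|Z\|_1-\|X\|_1\ge\frac{\bar u\tau}{16}\mu\rho^2-C\sqrt{kN}\,\|\Xi\|_F .
\]
Together with $\dist(D,A)\le2\rho$, this is \eqref{eq:growth}.

(ii) The pair $(A,X)$ is feasible. By (i) it is optimal, and every optimal dictionary equals $A$ up to a signed permutation. If $AZ=AX$, Proposition \ref{prop:cert}(i) gives
\[
\textstyle\|Z\|_1\ge\ip{A\tp\Lambda}Z+\frac34\sum_{\Omega^c}|Z|=\|X\|_1+\frac34\sum_{\Omega^c}|Z| .
\]
So an optimal $Z$ is supported on $\Omega$. Each $A_{I_t}$ is injective, and hence $Z=X$. If the sample was split into groups, this argument applies to each group.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
The pair $(A,X)$ is feasible, so an optimal pair satisfies $\|Z\|_1\le\|X\|_1$ and $\|DZ-AX\|_F\le2\bar\epsilon\sqrt N$. Substitute these bounds into \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:random}]
In this proof constants depend only on $r$, and we may assume that $n$ is large. Write $A=\Phi R$, where $\Phi$ has independent $N(0,1/n)$ entries and the diagonal matrix $R$ normalizes the columns.

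For a fixed $J$, with probability at least $1-2e^{-u^2}$ we have $\|\Phi_J\tp\Phi_J-\Id\|\le C(v+v^2)$, where $v=(\sqrt{|J|}+u)/\sqrt n$ \cite[Theorem 4.6.1]{Ver18}. Take $u^2=2|J|\log(eK/|J|)+K^{1/3}$ and a union bound. Except with probability $2\exp(-K^{1/3})$, we get $\|\Phi_J\tp\Phi_J-\Id\|\le C(|J|/K)^{1/3}$ for all $J$. In particular $\|\Phi\|\le\kappa_0$ for a constant $\kappa_0$, and $\|R-\Id\|\le CK^{-1/3}$. The first two properties in Assumption \ref{as:A} follow.

For the third, put $\varepsilon\coloneqq1/(8\kappa_0^2)$. By Maurey's argument \cite{Pis81}, the $\ell_1$-ball of radius $\alpha\sqrt K$ has a Euclidean $\varepsilon$-net with at most $\binom{2K+q}q$ points, where $q=\lceil\alpha^2K/\varepsilon^2\rceil$. Fix a constant $\alpha\le1/(8\kappa_0)$ so small that this number is at most $e^{n/32}$. For each $d\le K$ and each $d$-tuple of net points, fix a rank $d$ orthogonal projection $P'$ whose range contains the tuple. The variable $n\|\Phi P'\|_F^2$ is chi-squared with $nd$ degrees of freedom, so it is below $nd/2$ with probability at most $e^{-nd/16}$. Thus, except with probability $2e^{-n/32}$, all these projections satisfy $\|\Phi P'\|_F^2\ge d/2$.

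Given any $D$, consider the compact set
\[
\mathcal K\coloneqq\{h:\|Dh\|\le\alpha,\ \|h\|_1\le\alpha\sqrt K\}.
\]
Let $d$ be the least dimension of a subspace that is within distance $1$ of every point of $\mathcal K$. We claim that $d\le16\|D-\Phi\|_F^2$.

Suppose $d\ge1$, and choose $H=(h_1,\dots,h_d)$ with columns in $\mathcal K$ spanning a parallelepiped of maximal volume. By minimality of $d$ and maximality of the volume, each column is at distance more than $1$ from the span of the others. These distances are the reciprocals of the row norms of the pseudo-inverse $H^+$ (compare \cite[Lemma A.4]{TV10}), so $\|H^+\|_F\le\sqrt d$. Hence the projection $P_H\coloneqq HH^+$ satisfies
\[
\|DP_H\|_*\le\|DH\|_F\|H^+\|_F\le\alpha d .
\]
Let $H'$ consist of net points within $\varepsilon$ of the columns of $H$, and let $P'$ be its projection. Then $\|(\Id-P')P_H\|_*\le\|H-H'\|_F\|H^+\|_F\le\varepsilon d$. The two projections have equal rank, so $P'(\Id-P_H)$ has the same singular values as $(\Id-P')P_H$, and $\|P_H-P'\|_*\le2\varepsilon d$. Therefore
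\[
\|\Phi P_H\|_F^2\ge d/2-2\varepsilon\kappa_0^2d=d/4 .
\]
On the other hand,
\[
\|\Phi P_H\|_F^2=\ip{\Phi P_H}{DP_H}+\ip{\Phi P_H}{\Phi-D}\le d/8+\|\Phi P_H\|_F\|D-\Phi\|_F .
\]
Together these give $\|D-\Phi\|_F\ge\|\Phi P_H\|_F/2\ge\sqrt d/4$, which is the claim.

By homogeneity, there is thus a subspace $U$ of dimension at most $16\|D-\Phi\|_F^2$ such that every $h$ is within $\alpha^{-1}(\|Dh\|+K^{-1/2}\|h\|_1)$ of $U$. To pass from $\Phi$ to $A$, apply this to the matrix $DR^{-1}$ and the vector $Rh$, and let $P$ project onto $R^{-1}U$. Since $\|R\|,\|R^{-1}\|\le2$, only the constants change.
\end{proof}

\section{Conclusion}
We have shown that error constrained $\ell_1$ dictionary learning identifies a random overcomplete dictionary as its global minimizer, at sparsity proportional to the dimension and from $O(K\log K)$ samples, and that the minimizer is stable under noise. Convex duality makes this possible by allowing every competing dictionary to be tested against a dual variable chosen for it. We leave open whether $O(K)$ samples suffice, whether the stable null space property is needed at this sample size, and whether the ascent-descent iterations described in \cite{SC19} find the minimizer.

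\end{document}
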